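# A Short Proof That the Swap Neighborhood for the Single Machine Total Weighted Tardiness Problem Can Be Searched in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ergun and Orlin proved that all swaps in a schedule for $1||\sum w_jT_j$ can be evaluated with $O(n^2)$ arithmetic operations and comparisons. We give a simpler proof, which repeatedly discards a job of largest slack and needs only prefix sums. The same argument evaluates all twists, and the quadratic bounds for dynasearch follow.

**Key words:** neighborhood search, single machine scheduling, weighted tardiness

## 1 Introduction

In the problem $1||\sum w_jT_j$, jobs $1,\dots,n$ are processed one after another on a single machine, starting at time zero. Job $j$ has a processing time $p_j\ge 0$, a weight $w_j$, and a due date $d_j$. If it finishes at time $C_j$, its tardiness is $T_j=\max\{C_j-d_j,0\}$. The goal is an order of the jobs that minimizes $\sum w_jT_j$.

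The problem is strongly NP-hard (Lawler [6], Lenstra et al. [7]), and local search is a standard way to attack it. Congram et al. [1] use the dynasearch technique of Potts and van de Velde [9] to apply many non-overlapping swaps at once. Grosso et al. [4] allow insertions as well. Both searches take $O(n^3)$ time, the bottleneck being the evaluation of the single swaps. Ergun [2] lowered the bound to $O(n^2\log n)$ with balanced trees, and Ergun and Orlin [3] lowered it to $O(n^2)$. Kramer and Subramanian [5] extend the method of [3] to block moves, earliness costs, and parallel machines. Liao et al. [8] obtain $O(n^2\log n)$ in the presence of sequence-dependent setup times.

The simplest earlier proof of the quadratic bound known to us is that of [3]. It treats the cost of each suffix of the schedule as a piecewise linear function of its starting time, and constructs these functions from their ordered breakpoints. The cost of a swap involves two such functions. Their values are found by locating the arguments among the breakpoints in two separate passes, one for each end of the swap.

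In this paper, we replace that construction by one observation. A swap shifts all the jobs between the swapped pair by the same amount. If the shift is at least the largest slack of any job, the cost of the shifted jobs is linear in the shift. If it is smaller, a job of largest slack adds nothing to that cost and can be ignored. This gives a single loop over two arrays of prefix sums, with no piecewise linear functions to construct and no second pass. Since each swap is evaluated in one step, no table of partial results is kept, and $O(n)$ working space suffices.

The idea of scanning the jobs in order of processing time is taken from [3]. Answering a batch of range-sum queries while moving a threshold is a standard device in data structures. Our contribution is to combine the two into a shorter proof. The main result is Theorem 2. We also derive the other theorems and corollaries of [3], numbered as in its 2004 version.

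## 2 Neighborhoods

Number the jobs so that the current schedule is $\pi^*=(1,\dots,n)$, and write $c(\pi)$ for the total weighted tardiness of a schedule $\pi$. As in [3], arithmetic operations and comparisons take unit time. Working space counts the numbers stored, not those reported as output.

Let $x^+=\max\{x,0\}$ and $P_k=p_1+\dots+p_k$, with $P_0=0$. Let $f_k(t)=w_k(t-d_k)^+$ be the cost of finishing job $k$ at time $t$.

Each move below rearranges a block of jobs $i,\dots,j$, where $i<j$. The jobs outside the block keep their completion times, so they cost

$$R_{ij}=\sum_{k<i}f_k(P_k)+\sum_{k>j}f_k(P_k).$$

After tabulating these prefix and suffix sums in $O(n)$ time, we can find any $R_{ij}$ in constant time.

### 2.1 The Insertion Neighborhood

This case is well known [3, 4], and we need it only in Section 3. Let $v_{ij}$ be the schedule in which job $i$ is moved to just after job $j$. Let $\tilde v_{ij}$ be the one in which job $j$ is moved to just before job $i$. Then

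$$c(v_{ij})=R_{ij}+f_i(P_j)+\sum_{i<k\le j}f_k(P_k-p_i),$$

$$c(\tilde v_{ij})=R_{ij}+f_j(P_{i-1}+p_j)+\sum_{i\le k<j}f_k(P_k+p_j).$$

**Theorem 1** *All values $c(v_{ij})$ and $c(\tilde v_{ij})$, $1\le i<j\le n$, can be computed in $O(n^2)$ time.*

**Proof.** The first sum gains one term when $j$ increases by one. The second gains one term when $i$ decreases by one. ■

### 2.2 The Swap Neighborhood

Let $\sigma_{ij}$ be the schedule in which jobs $i$ and $j$ trade places. Define the *slack* of job $k$ and the *shift* of the pair $(i,j)$ by

$$s_k=d_k-P_k,\qquad x_{ij}=p_j-p_i.$$

Either may be negative. In $\sigma_{ij}$, a job $k$ with $i<k<j$ finishes at time $P_k+x_{ij}$. Hence

$$c(\sigma_{ij})=R_{ij}+f_j(P_{i-1}+p_j)+f_i(P_j)+S_{ij},\qquad\text{where}\quad S_{ij}=\sum_{i<k<j}w_k(x_{ij}-s_k)^+. \tag{1}$$

Only $S_{ij}$ is not immediately available in constant time. Let $t$ be the largest slack. If $x_{ij}\ge t$, we can drop the positive-part signs and read $S_{ij}$ from prefix sums. If $x_{ij}<t$, we can discard a job of slack $t$ without changing $S_{ij}$. We therefore settle the pairs of the first kind, discard that job, and repeat.

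To carry this out, list the jobs by non-increasing processing time. For each $i$, the shift $x_{ij}$ is then non-increasing as $j$ runs along the list. Give each $i$ its own cursor, placed at the head of the list. Set $M=\{1,\dots,n\}$, and repeat the following round.

1. Let $t=\max_{k\in M}s_k$, or $t=-\infty$ if $M$ is empty. Compute the prefix sums
$$A_l=\sum_{k\in M,\;k\le l}w_k,\qquad B_l=\sum_{k\in M,\;k\le l}w_ks_k\qquad(1\le l\le n).$$
2. For each $i$, advance its cursor for as long as it points to a job $j$ with $x_{ij}\ge t$. Whenever it passes a job $j>i$, report
$$S_{ij}=x_{ij}(A_{j-1}-A_i)-(B_{j-1}-B_i). \tag{2}$$
3. If $M$ is empty, stop. Otherwise remove one job of slack $t$ from $M$. The list is not changed.

**Theorem 2** *All values $c(\sigma_{ij})$, $1\le i<j\le n$, can be computed in $O(n^2)$ time and $O(n)$ working space.*

**Proof.** In the last round $t=-\infty$, so each cursor passes each job exactly once during the algorithm. Consider the round in which the cursor of $i$ passes a job $j>i$.

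If $k\in M$, then $x_{ij}\ge t\ge s_k$. If $k\notin M$, then $k$ was removed in an earlier round with threshold $s_k$. In that round the cursor stopped at a job $j'$ with $x_{ij'}<s_k$, without having passed $j$. So $x_{ij}\le x_{ij'}<s_k$. Therefore

$$S_{ij}=\sum_{k\in M,\;i<k<j}w_k(x_{ij}-s_k),$$

which is (2). Equation (1) then gives $c(\sigma_{ij})$ in constant time.

Sorting takes $O(n\log n)$ time. There are $n+1$ rounds, each taking $O(n)$ time plus constant time per cursor advance, and there are $n^2$ advances in all. Only a constant number of arrays of length $O(n)$ are stored. ■

### 2.3 The Twist Neighborhood

Let $\tau_{ij}$ be the schedule in which the block $i,\dots,j$ is reversed. A job $k$ of the block then finishes at time $P_{i-1}+P_j-P_{k-1}$. In particular, jobs $i$ and $j$ finish at the same times as in $\sigma_{ij}$. Thus $c(\tau_{ij})$ is given by the formula in (1) if we redefine

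$$s_k=d_k+P_{k-1},\qquad x_{ij}=P_{i-1}+P_j.$$

**Theorem 3** *All values $c(\tau_{ij})$, $1\le i<j\le n$, can be computed in $O(n^2)$ time and $O(n)$ working space.*

**Proof.** The proof of Theorem 2 allows arbitrary numbers $s_k$. It requires only that $x_{ij}$ be computable in constant time and, for each $i$, be non-increasing as $j$ runs along the list. Here this holds for the list $n,n-1,\dots,1$. ■

## 3 Extensions

We now recover the remaining results of [3], which concern dynasearch, swaps of nearby jobs, and deadlines.

### 3.1 Dynasearch Neighborhoods

Moves are *independent* if their blocks are pairwise disjoint. A dynasearch neighborhood contains every schedule that results from applying a set of independent moves of the permitted types to $\pi^*$. A rearranged block occupies the same time interval as before, so the cost changes of independent moves add.

Let $\Delta_{ij}$ be the least cost change of a permitted move with block $i,\dots,j$. Let $D_j$ be the least total change of a set of independent moves, possibly empty, within jobs $1,\dots,j$. Job $j$ either lies in none of the blocks or ends the last one. This gives the recursion of Congram et al. [1]:

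$$D_0=0,\qquad D_j=\min\Big\{D_{j-1},\ \min_{1\le i<j}\,(D_{i-1}+\Delta_{ij})\Big\}, \tag{3}$$

where an empty minimum is $+\infty$.

**Corollary 1** *A best schedule in the dynasearch swap neighborhood can be found in $O(n^2)$ time.*

**Proof.** Tabulate the $\Delta_{ij}$ by Theorem 2, evaluate (3), and trace the minimizing choices back from $D_n$. ■

**Corollary 2** *A best schedule obtainable from $\pi^*$ by independent insertions, swaps, and twists can be found in $O(n^2)$ time.*

**Proof.** Proceed in the same way, using Theorems 1–3 to tabulate the $\Delta_{ij}$. ■

### 3.2 Restricted Swap Neighborhood

Let $K$ be an integer with $1\le K\le n$, and permit only the swaps with $j-i\le K$. Ergun and Orlin treat this case by maintaining sorted lists for a sliding window. It is enough to run the unrestricted algorithm on overlapping windows.

**Theorem 4** *All values $c(\sigma_{ij})$ with $0<j-i\le K$ can be computed in $O(nK)$ time.*

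**Proof.** For $0\le q<\lceil n/K\rceil$, let window $q$ consist of the jobs $k$ with $qK<k\le\min\{(q+2)K,n\}$. A permitted pair $(i,j)$ lies in the window with $qK<i\le(q+1)K$. The sum $S_{ij}$ depends only on the processing times, weights, and slacks of jobs $i,\dots,j$. We may therefore run the algorithm of Section 2.2 on each window separately, using the slacks of the full schedule, and then apply (1). Each of the $\lceil n/K\rceil$ runs takes $O(K^2)$ time, including its sorting. ■

Finally, suppose that the jobs also have hard deadlines, all of which $\pi^*$ meets. A move is feasible exactly when the resulting schedule has cost zero in the instance with unit weights and with the deadlines as due dates. A second run of each algorithm thus identifies the feasible moves. A set of independent moves is feasible exactly when each of its members is. Hence all the time bounds above remain valid when only feasible neighbors are allowed.
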